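\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\bbbr}{\mathbb{R}}

\title{Defensive forecasting against analytic second-guessers:\\
optimal regret for any number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-guessing expert replaces the learner's forecast $p$ of a binary outcome by $\phi(p)$. Known methods compete with a parametric family of such experts over $N$ steps at a cost of order $\ln N$ per parameter. We show that for analytic families the number of parameters does not affect the leading term. Under an analytic $\eta$-mixable loss function, a deterministic learner can compete with any compact analytic family with regret $(1+o(1))\ln N/(2\eta)$. For the quadratic and log loss functions this is already the cost of competing with constants. For piecewise linear second-guessers, in contrast, the regret must grow linearly with the number of break points.
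\end{abstract}

\section{Introduction}

In prediction with expert advice (see \cite{CBL}) the experts normally speak before the learner. Vovk \cite{V07} showed that defensive forecasting also copes with \emph{second-guessing} experts, whose advice is a continuous function of the learner's forecast. For an $\eta$-mixable loss function, $K$ such experts cost at most $(\ln K)/\eta$, just as ordinary experts do. See \cite{CKZV} for more than two outcomes and \cite{SL} for related results on internal regret.

One example in \cite{V07} is an expert that recalibrates an overconfident learner. The right calibration curve is rarely known in advance, so the learner would like to compete with a whole family $\Phi$ of curves. The goal is a guarantee
\begin{equation}\label{eq:goal}
  L_T\le L_T^\phi+a_N(\Phi)\qquad\text{for all }\phi\in\Phi,\ T\le N,
\end{equation}
where $L_T$ is the cumulative loss of the learner's forecasts $p_1,\dots,p_T$ and $L_T^\phi$ is that of $\phi(p_1),\dots,\phi(p_T)$.

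If $\Phi$ has $D$ parameters, discretization and \cite{V07} give $a_N(\Phi)=O(D\ln N)$. For linear families one can instead combine on-line regression \cite{AW,V01} with a fixed point, as in \cite{FK}. The general reduction of Farina and Perdomo \cite{FP} likewise inherits its bounds from on-line learning. The factor $D$ cannot be avoided in regression with adversarial inputs \cite{V01}, and the known bounds for correcting an \emph{external} forecaster also grow with the number of free parameters \cite{CHJL}. Against all maps $\phi$, a randomized learner can achieve quadratic-loss regret $\tilde O(N^{1/3})$ \cite{FKO}.

This paper shows that the factor $D$ disappears when the curves are analytic and are applied to the learner's own forecasts. Theorem \ref{thm:general} gives a deterministic strategy with
\begin{equation}\label{eq:main}
  a_N(\Phi)=\frac{\ln N}{2\eta}+O\bigl(\sqrt{\ln N}\,(\ln\ln N)^4\bigr)
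\end{equation}
for every compact analytic family $\Phi$, and for certain infinite-dimensional families too. Under quadratic loss, for instance, polynomials of any fixed degree cost $(\frac14+o(1))\ln N$, the same as polynomials of degree zero. We know of no earlier bound whose coefficient of $\ln N$ is independent of $D$. The appendix shows that \eqref{eq:main} fails for piecewise linear curves.

Here is the idea. A second-guesser that beats a good learner must almost agree with him most of the time, so the forecasts cluster at its fixed points. Logarithmic regret arises when the forecasts close in on a fixed point $c$ through many scales, and a rich family can profit from many fixed points. At most scales, however, $\phi(p)-p$ is nearly a monomial $a(p-c)^j$. If $j$ is odd, the learner can refuse to leave the vicinity of $c$ until Reality has paid the regret back. If $j$ is even, he can refuse to go deeper. In the end he pays for locating just one point, to accuracy $N^{-1/2}$.

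The cancellation of earlier errors is a familiar theme in the study of calibration \cite{QV,QZ,DDF}. The logarithmic cost of locating a single root goes back to Lai and Robbins \cite{LR}. Our algorithm also uses experts that are allowed to sleep, as in \cite{CV}, and the usual determinant bound of on-line regression \cite{AW,V01}.

In \S\ref{sec:df} we state the result in a form that does not mention loss functions. The algorithm is described in \S\ref{sec:alg} and analysed in \S\ref{sec:proof}. In \S\ref{sec:loss} we deduce \eqref{eq:main}.

\section{Defensive forecasting}\label{sec:df}

Fix a horizon $N\ge3$ and an interval $\Gamma=[\alpha,\beta]$ with $0\le\alpha<\beta\le1$.

\medskip
\noindent\textsc{Forecasting protocol with horizon $N$}

\smallskip
\noindent FOR $n=1,\dots,N$:\\
\hspace*{6mm}Forecaster announces $p_n\in\Gamma$.\\
\hspace*{6mm}Reality announces $\omega_n\in\{0,1\}$.\\
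END FOR.

\medskip
\noindent
Put $\psi_p(a):=\ln(1-p+pe^a)-ap$. For $g:\Gamma\to\bbbr$ and $s\le t$ define
\begin{gather*}
 Q_{s,t}(g):=\sum_{s<n\le t}g(p_n)(\omega_n-p_n),\qquad
 V_{s,t}(g):=\sum_{s<n\le t}p_n(1-p_n)g(p_n)^2,\\
 R_{s,t}(g):=Q_{s,t}(g)-\sum_{s<n\le t}\psi_{p_n}(g(p_n)).
\end{gather*}
We omit $s$ when $s=0$ and call $Q_t(g)$ the \emph{charge} of $g$. The process $\exp R_t(g)$ is a martingale: it is the likelihood ratio obtained by adding $g(p_n)$ to the log odds of each forecast. We have $\psi_p(0)=\psi_p'(0)=0$, $|\psi_p'|\le1$, and $\psi_p''(a)$ is within a factor $e^{|a|}$ of $p(1-p)$. Hence, on any time interval,
\begin{equation}\label{eq:basic}
\begin{gathered}
 R(g)\le Q(g);\qquad R(g)\ge Q(g)-V(g)\ \text{ if }|g|\le1;\\
 R(g_1+g_2)\le R(g_1)+R(g_2)\ \text{ if }g_1g_2\ge0.
\end{gathered}
\end{equation}

Let $U\supset\Gamma$ be open in $\mathbb{C}$ and let $A\ge1$. The class $\FF=\FF(U,A)$ consists of the holomorphic functions $f$ on $U$ that are real on $\Gamma$ and satisfy
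\[
 \max_\Gamma|f|\le A,\qquad \sup_U|f|\le A\max_\Gamma|f|,\qquad
 \alpha f(\alpha)\ge0\ge(1-\beta)f(\beta).
\]
The second condition defines a Bernstein class in the sense of \cite{RY}. The third is vacuous when $\Gamma=[0,1]$.

\begin{theorem}\label{thm:df}
Forecaster has a deterministic strategy that guarantees
\[
 R_T(f)\le\tfrac12\ln N+C\sqrt{\ln N}\,(\ln\ln N)^4
\]
for all $f\in\FF(U,A)$ and all $T\le N$, where $C$ depends only on $\Gamma$, $U$ and $A$.
\end{theorem}

Until the end of \S\ref{sec:proof}, implied constants depend only on $\Gamma,U,A$, and we may assume that $N$ is large. We need two lemmas about polynomials.

\begin{lemma}\label{lem:factor}
There are $d\ge1$ and an ellipse around $\Gamma$ such that each nonzero $f\in\FF$ can be written as $f=Ph$. Here $P$ is a real polynomial of degree at most $d$, and $h$ is holomorphic and $O(1)$ in the ellipse, with $h\ge1$ on $\Gamma$.
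\end{lemma}
\begin{proof}
Ellipses have foci $\alpha,\beta$. By Montel's theorem, the holomorphic $f$ that are real on $\Gamma$ and have $\max_\Gamma|f|=1$ and $\sup_U|f|\le A$ form a compact set. Given $f_0$ in this set, take a closed ellipse in $U$ with no zero of $f_0$ on its boundary. For $f$ near $f_0$ let $P$ be the monic polynomial with the same zeros as $f$ in this ellipse. Its degree is constant, and $f/P$ is zero-free and depends continuously on $f$. So $|f/P|$ is bounded above and below on the ellipse, uniformly near $f_0$. Take a finite subcover and multiply $P$ by a suitable real number.
\end{proof}

We fix one factorization for each $f$. The factors $h$ are uniformly Lipschitz on $\Gamma$. Truncating and rounding their Chebyshev series gives an $\epsilon$-net for them of size $\exp O(\ln^2(1/\epsilon))$ in the supremum norm.

For a polynomial $W(p)=w\prod_i(p-\zeta_i)$ of degree at most $2d$ and a centre $c\in\bbbr$, put $\MM_W(r):=|w|\prod_i\max(r,|\zeta_i-c|)$. Comparing factors, we see that:
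\begin{itemize}
\item $|W(p)|=O(\MM_W(|p-c|))$;
\item $\MM_W(|p-c|)=O(|W(p)|)$ if no $|\zeta_i-c|$ is within a factor $2$ of $|p-c|$;
\item $\MM_W(r)=O(\max_{r/2\le p-c\le r}|W(p)|)$, because some such $p$ is at distance at least $r/(16d)$ from all roots.
\end{itemize}

\begin{lemma}\label{lem:rigid}
Let $j$ be an integer, $a>0$, $B>1$ and $0<Br^-<r<r^+/B$. Suppose $\MM_W(r)\ge ar^j$ and $\MM_W(r^\pm)\le Ba(r^\pm)^j$. Then exactly $j$ roots of $W$ are within $Br^-$ of $c$, and the others are at distance at least $r^+/B$. Moreover, $\MM_W(x)\le Bax^j$ for $r^-\le x\le r^+$.
\end{lemma}
\begin{proof}
The function $F(y):=\ln\MM_W(e^y)-jy$ is convex, which gives the last claim. Its right derivative is an integer, namely the number of roots within $e^y$ of $c$ minus $j$. We have $F(\ln r^\pm)\le F(\ln r)+\ln B$, so neither one-sided derivative at $\ln r$ can be nonzero. Thus $F$ is minimal at $\ln r$. The same inequality now shows that its slope is zero on the whole interval $(\ln(Br^-),\ln(r^+/B))$.
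\end{proof}

\section{The algorithm}\label{sec:alg}

Set
\[
 \ell:=\ln N,\quad \gamma:=e^{(\ln\ell)^2},\quad H:=(\ln\gamma)^2,\quad
 M:=\lceil\sqrt\ell\,\rceil,\quad r_i:=\gamma^{-i},\quad \delta_k:=r_{kM}.
\]
Note that $\gamma$ exceeds every fixed power of $\ell$. From now on $K$ is the least integer with $\delta_K\le N^{-1/2}/\gamma$. Then
\begin{equation}\label{eq:K}
 K=O(\sqrt\ell),\qquad \delta_K\ge1/N,\qquad (K-1)M\ln\gamma<\ell/2+\ln\gamma.
\end{equation}

\subsection*{Pieces}

Let $\chi$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty]$, and be linear in between. Put $\chi_0:=1$, $\chi_\infty:=0$, and $\chi_i(x):=\chi(x/r_i)$ otherwise. For $f=Ph\in\FF$ let $\Delta(p)$ be the distance from $p$ to the set of complex roots of $P$.

Let $0\le i<i'\le KM$ or $(i,i')=(KM,\infty)$. Let $J$ be a component of $\{p\in\Gamma:\Delta(p)<r_i\}$, or $J=\Gamma$ if $i=0$. There are at most $d$ such intervals, each of length at most $2dr_i$. The continuous function
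\[
 g:=f\cdot\bigl(\chi_i(\Delta)-\chi_{i'}(\Delta)\bigr)\mathbf{1}_J
\]
is an \emph{$(i,i')$-piece} of $f$ with interval $J$. It satisfies $|g|=O(r_i)$. We use three special kinds of pieces:
\begin{itemize}
\item a \emph{shell} of index $i$ is an $(i,i+1)$-piece;
\item a \emph{band} of scale $k\in\{0,\dots,K-1\}$ is a $(kM,(k+1)M)$-piece;
\item a \emph{remainder} is a $(KM,\infty)$-piece.
\end{itemize}
An $(i,i')$-piece is a \emph{part} of a band of scale $k$ if $kM\le i<i'\le(k+1)M$ and its interval lies in that of the band. The function $f$ is the sum of its bands and remainders. Each band is the sum of the shells that are parts of it.

A polynomial has a \emph{$(k,e)$-gap of order $j\ge1$} at $c\in\bbbr$ if exactly $j$ of its roots are within $\delta_{k+1}\gamma^{-e}$ of $c$ and the others are at distance at least $\delta_k\gamma^e$. The $j$ roots are called \emph{inner}.

Suppose that $P$ has a $(k,2)$-gap of order $j$ at a point $c$ of the interval of a band of scale $k\ge1$. The band is called \emph{interior} if $c\in[\alpha+\delta_k,\beta-\delta_k]$. It is called \emph{round} if it is interior or $c\in\{\alpha,\beta\}$. We refer to $c$ and $j$ as its centre and order. For some real $a\ne0$ we then have
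\begin{equation}\label{eq:mono}
 f(p)=(1+O(1/\gamma))\,a(p-c)^j,\qquad \bigl|\Delta(p)-|p-c|\bigr|\le\delta_{k+1}\gamma^{-2}
\end{equation}
whenever $p\in\Gamma$ and $\delta_{k+1}/3\le|p-c|\le2\delta_k$.

A \emph{monomial} is a function
\[
 p\mapsto a(p-z)^j(\chi_i-\chi_{i'})(|p-z|),
\]
where $1\le i<i'\le KM$, $1\le j\le d$, $|a|\in[N^{-3},N^{d+1}]$ is an integer power of $1+1/\gamma$, and $z\in[0,1]$ is a \emph{grid point}, that is, a multiple of $r_{i'}\gamma^{-6}$.

\begin{lemma}\label{lem:dict}
\textup{(a)} All but $O(1)$ bands of $f$ are round.

\textup{(b)} Let $g$ be an $(i,i')$-piece with $\sup|g|>N^{-2}$ that is part of a round band with centre $c$ and order $j$. For every grid point $z$ within $r_{i'}/\gamma$ of $c$, there is a monomial $m$ with parameters $i,i',j,z$ such that $|g-m|=O(|f|/\gamma)$ on $\Gamma$.

\textup{(c)} For each $i<KM$ and each multiple $y\in[0,1]$ of $r_i$ there is a set $\DD(i,y)$ of $e^{O(H)}$ continuous functions with the following property. If $g$ is a shell of index $i$ of some $f\in\FF$, its interval meets $[y,y+r_i]$, and $\sup|g|>N^{-2}$, then $|g-m|\le|f|/\gamma$ on $\Gamma$ for some $m\in\DD(i,y)$.

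\textup{(d)} The set of all pieces of all $f\in\FF$ contains an $N^{-3}$-net of size $e^{O(\ell^2)}$.
\end{lemma}
\begin{proof}
(a) Consider the distances between roots of $P$, and from roots to $\alpha$ and $\beta$. For all but $O(1)$ scales $k\ge1$, none of them lies in $[\delta_{k+2},\delta_{k-1}]$. Take a band of such a scale and a root $\zeta$ within $\delta_k$ of its interval. If $\zeta$ is within $\delta_{k+2}$ of $\alpha$ or $\beta$, that endpoint is a centre. Otherwise $\operatorname{Re}\zeta$ is a centre, since $|\zeta-\bar\zeta|\le2\delta_k$ forces $|\zeta-\bar\zeta|<\delta_{k+2}$.

(b) Round the coefficient $a$ in \eqref{eq:mono}. Both $g$ and $m$ vanish unless $r_{i'}/3\le|p-c|\le2r_i$, and $\chi_i-\chi_{i'}$ is $(2/r_{i'})$-Lipschitz.

(c) Let $J':=[y-2dr_i,y+(2d+1)r_i]$ and $S:=\max_{J'}|P|$. Where $g\ne0$ we have $\Delta\ge r_{i+1}/2$, so comparing factors gives $S=O(\gamma^d|f(p)|)$ there. Put $\epsilon:=\gamma^{-d-2}$ and record the following data:
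\begin{itemize}
\item $S$, up to a factor $1+\epsilon$;
\item $P/S$ on $J'$ and $h$ on $\Gamma$, up to $\epsilon$;
\item the ends of the interval of $g$ and the roots within $r_i$ of $J'$, up to $\epsilon r_{i+1}$.
\end{itemize}
There are $e^{O(H)}$ possible records. Two shells with the same record differ by at most some $\epsilon'=O(\epsilon S)$ determined by the record. Choose one shell $g'$ for each record, and put $m:=\operatorname{sign}(g')(|g'|-\epsilon')^+$. Then $m$ vanishes where $g$ does, and elsewhere $|g-m|\le2\epsilon'\le|f|/\gamma$.

(d) Record $i$ and $i'$, and record $P$, $h$, the roots within distance $1$ of $\Gamma$ and the ends of the interval up to $N^{-5}$.
\end{proof}

Let $\DD$ consist of all monomials, all members of the sets $\DD(i,y)$, and the zero function. Its size is $N^{O(1)}$.

\subsection*{Blocks and anchors}

On real polynomials of degree at most $d$ define
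\[
 \|P\|_t^2:=\int_\Gamma P^2+V_t(P),\qquad
 \sigma_t(p):=\max_{\|P\|_t\le1}|P(p)|\quad(p\in\bbbr).
\]
Then $\sigma_t^2$ is the sum of the squares of an orthonormal basis, so it is a polynomial of degree $2d$. The function $\sigma_t$ decreases with $t$, is $O(1)$ on $\Gamma$, and satisfies
\begin{equation}\label{eq:sigma}
 \sigma_t\ge(N+1)^{-1/2},\qquad V_t(\sigma_t)\le d+1.
\end{equation}

The rounds are divided into \emph{blocks}. Throughout a block that starts after round $t$, we write $\sigma$ for $\sigma_t$. Round $n$ has \emph{weight} $\min(1,p_n(1-p_n)\sigma(p_n)^2)$, and a block ends as soon as its total weight reaches $\ell^{-9}$.

A block of weight $w\le2$ multiplies the Gram determinant of $\|\cdot\|_t$ by at least $1+w\ge e^{w/2}$. Over the whole game this determinant grows by a factor $N^{O(1)}$. Hence the total weight is $O(\ell)$ and there are $O(\ell^{10})$ blocks.

We keep a growing set of \emph{anchors}, initially $\{\alpha,\beta\}$. At the start of each block we add $O(\ell^{10})$ weighted quantiles of the past forecasts. They are chosen so that the past forecasts in any interval without anchors have total weight at most $\ell^{-9}$. There are $\ell^{O(1)}$ anchors in all.

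\subsection*{Tests and traps}

A \emph{test} consists of a continuous function $g$, a starting time $s$ and an initial capital. In each round $n>s$ its capital is multiplied by $\exp R_{n-1,n}(g)$, unless it is suspended in that round by the rule given below. There are two kinds of tests.

\emph{Crude tests} have functions $\pm\ell^4(g'-m)$, where $g'$ is in the net of Lemma \ref{lem:dict}(d) and $m\in\DD$. They have all starting times $s<N$ and share one unit of capital equally. Each gets $e^{-O(\ell^2)}$.

\emph{Fine tests} start at the beginning of each block, when each anchor $x$ receives capital $1/\gamma$. Half of it is shared equally among the members of the sets $\DD(i,r_i\lfloor x/r_i\rfloor)$, $i<KM$. The other half goes to monomials. It is shared equally among the quadruples $(i,i',j,a)$, and then among the grid points $z$ in proportion to $1/(1+|z-x|/r_{i'})$. So the initial capitals are at least
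\begin{equation}\label{eq:prior}
 e^{-O(H)}\qquad\text{and}\qquad \frac{e^{-O(H)}}{1+|z-x|/r_{i'}},
\end{equation}
respectively. Altogether the fine tests receive at most one unit.

\emph{Traps} are also defined at the start of each block. For each $k\in\{1,\dots,K-1\}$, consider the grid points $z\in[\alpha+\delta_k,\beta-\delta_k]$, for $i'=(k+1)M$, at which $\sigma^2$ has a $(k,5)$-gap. Keep one such $z$ for each set of inner roots. Since $\sigma^2$ has no real roots, the order of the gap is an even number $2j$. For some $a>0$,
\begin{equation}\label{eq:trap}
 \sigma(p)=(1+O(1/\gamma))\,a|p-z|^j
 \qquad\text{if }\delta_{k+1}\gamma^{-4}/2\le|p-z|\le\delta_k\gamma^4.
\end{equation}
The trap of \emph{scale} $k$, \emph{centre} $z$ and \emph{order} $j$ is the function
\[
 u(p):=\pm a(p-z)^j(\chi_{kM}-\chi_{(k+1)M})(|p-z|),
\]
with the sign that makes its present charge nonnegative. It is \emph{odd} or \emph{even} according to the parity of $j$. Its \emph{gates} are the points $z\pm\delta_k/8$, and its \emph{core} is the interval between them.

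A trap is made \emph{active} if its charge lies in $(0,\gamma^{1/4}]$ at the start of the block. It stays active until its charge becomes nonpositive or the block ends. While active it has capital $\gamma^{-1/2}(Q_t(u)+\gamma^{1/4})$, which is discarded afterwards. This capital is a martingale, and it stays nonnegative because $u=O(1)$. There are $\ell^{O(1)}$ traps, so together they receive at most one unit.

A test with function $g$ is \emph{suspended} in a round if, at some gate $y$ of some active trap $u$,
\begin{equation}\label{eq:suspend}
 g(y)u(y)<0\qquad\text{and}\qquad |g(y)|>\gamma^{-2/3}\sigma(y).
\end{equation}

\subsection*{Forecasts}

A round with $(p_n,\omega_n)=(\alpha,0)$ or $(\beta,1)$ cannot increase $R_t(f)$ for any $f\in\FF$. Forecaster erases such rounds from his memory, so we assume that they do not occur.

Put $p_0:=\alpha$. An active odd trap of scale $k$ and centre $z$ \emph{holds} Forecaster in round $n$ if $|p_{n-1}-z|\le\delta_k/4$. Let $I_n$ be the smallest core of a trap that holds him, or $\Gamma$ if there is none.

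\begin{lemma}\label{lem:forecast}
Forecaster can choose his forecasts so that:

\textup{(a)} the total capital of the tests and traps never exceeds $3$;

\textup{(b)} $p_n\in I_n$, and $I_n$ lies in the core of every trap that holds him;

\textup{(c)} $p_n$ is not interior to the core of any active even trap whose core lies in $I_n$.
\end{lemma}
\begin{proof}
Take two traps of the same block with scales $k\le k'$ and centres at most $\delta_k+\delta_{k'}$ apart. The inner roots of the second are then inner roots of the first. If $k=k'$, the traps coincide. If $k<k'$, the centres are within $\delta_{k+1}/\gamma$ of each other. It follows that cores are nested or disjoint, and that each trap vanishes at the gates of all the others. The second claim of (b) follows as well.

Let $B(p)$ be the total capital after forecast $p$ and outcome $1$, minus that after forecast $p$ and outcome $0$. It is continuous in $p$, and the total capital changes by $B(p)(\omega-p)$. Let $y$ be a gate of an active trap $u$. The trap contributes $\gamma^{-1/2}u(y)$ to $B(y)$. The contribution of an unsuspended test $g$ has the sign of $g(y)$. If $|g(y)|\le1$, its size is at most $2|g(y)|$ times the test's capital. By \eqref{eq:suspend} and induction on $n$, the contributions of sign opposite to $u(y)$ total at most $6\gamma^{-2/3}\sigma(y)$. By \eqref{eq:trap}, $B(y)$ therefore has the sign of $u(y)$.

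If $I_n=\Gamma$ and $B(\alpha)\le0$, choose $p_n=\alpha$. Otherwise, if $I_n=\Gamma$ and $B(\beta)\ge0$, choose $p_n=\beta$. In both cases the capital does not grow unless the round is erased.

In all remaining cases $B$ has opposite signs at the ends of $I_n$. Remove from $I_n$ the interiors of the maximal cores of active even traps lying in it. Since $B$ has the same sign at both ends of each removed interval, it has a zero in what is left. Choose such a zero as $p_n$. Thus the total capital grows only through the three units handed out.
\end{proof}

\section{Analysis of the algorithm}\label{sec:proof}

We prove Theorem \ref{thm:df} for the strategy of Lemma \ref{lem:forecast}. Fix $T\le N$ and a nonzero $f=Ph\in\FF$. All rounds considered are at most $T$.

We may assume $V_T(f)\le2e^A\ell$. Indeed, suppose the theorem is known in this case, and let $f$ have a larger $V_T$. Write $f=bf_0$ with $b>1$ and $V_T(f_0)=2e^A\ell$. Then $f_0\in\FF$, so $R_T(f_0)\le\ell$. For $|a|\le A$ we have $a\psi_p'(a)-\psi_p(a)\ge e^{-A}p(1-p)a^2/2$. Hence the concave function $x\mapsto R_T(xf_0)$ has derivative at most $R_T(f_0)-\ell\le0$ at $x=1$, and $R_T(f)\le R_T(f_0)$.

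Now $\|P\|_T^2=O(\ell)$, so in every block
\begin{equation}\label{eq:dom}
 |P|\le\ell\sigma\ \text{ on }\bbbr,\qquad |f|\le\ell\sigma\ \text{ on }\Gamma.
\end{equation}
Let $g$ be a piece with $i\ge1$. The rounds of a block other than the last have total weight below $\ell^{-9}$, and $|g|=O(1/\gamma)$. Therefore
\begin{equation}\label{eq:block}
 V_{s,t}(g)\le2\ell^{-7}\qquad\text{if $(s,t]$ lies within one block}.
\end{equation}
Call a shell $g$ \emph{heavy} in the block starting after round $t$ if $V_t(g)\ge\ell^{-6}$. The interval of a heavy shell contains an anchor, since otherwise \eqref{eq:dom} would give $V_t(g)\le\ell^{-7}$.

A piece $g$ is \emph{opposed} in a round if $g(y)u(y)<0$ and $|g(y)|\ge\sigma(y)/\gamma$ at some gate $y$ of some active trap $u$.

\begin{lemma}\label{lem:tests}
Let $g$ be an $(i,i')$-piece of $f$.

\textup{(a)} If $m\in\DD$ and $|g-m|=O(|f|/\gamma)$, then $Q_{s,t}(g)-Q_{s,t}(m)$ and $R_{s,t}(g)-R_{s,t}(m)$ are $o(1)$, uniformly in $s\le t$.

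\noindent Suppose further that $g$ is not opposed in any round of $(s,t]$.

\textup{(b)} If $i\ge1$, then $Q_{s,t}(g)\le\ell^4V_{s,t}(g)+o(1)$.

\textup{(c)} Let a block start after round $s$ and let $x$ be one of its anchors. If $g$ is a shell whose interval contains $x$, then $R_{s,t}(g)\le O(H)$. If $g$ is part of a round band with centre $c$, then $R_{s,t}(g)\le\ln(1+|x-c|/r_{i'})+O(H)$.
\end{lemma}
\begin{proof}
Suppose a test starts at $s$ with capital $w$ and is not suspended in $(s,t]$. By Lemma \ref{lem:forecast}(a), its function has $R_{s,t}\le\ln(3/w)$.

(a) Let $e=\pm(g-m)$. Some crude test starting at $s$ is within $\ell^4N^{-3}$ of $\ell^4e$. By \eqref{eq:sigma} and \eqref{eq:dom}, it is bounded by $\gamma^{-2/3}\sigma$ and so is never suspended. Since $|\psi_p'|\le1$, we get $R_{s,t}(\ell^4e)\le O(\ell^2)$. Now \eqref{eq:basic} gives
\begin{equation}\label{eq:crude}
 Q_{s,t}(e)\le\ell^4V_{s,t}(e)+O(\ell^{-2}),
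\end{equation}
and $V_{s,t}(e)=O(\ell/\gamma^2)$. The sums of the $\psi$-terms for $g$ and $m$ differ by $O(V_T(f)/\gamma)=o(1)$.

(b), (c) If a test within $\gamma^{-2/3}\sigma/2$ of $g$ or of $\ell^4g$ is suspended, then $g$ is opposed. So \eqref{eq:crude} also holds for $e=g$, which proves (b). Claim (c) is trivial if $\sup|g|\le N^{-2}$. Otherwise take the fine test $m$ supplied by Lemma \ref{lem:dict}(c) or (b), and use \eqref{eq:prior} and (a).
\end{proof}

The next lemma shows that suspension only affects bands on which $f$ is not ahead.

\begin{lemma}\label{lem:opposed}
Remainders are never opposed. If a part of a band $g$ is opposed in round $n$, then $g$ is interior and $Q_{n-1}(g)<1/2$.
\end{lemma}
\begin{proof}
Let a piece be opposed at a gate $y$ of a trap $u$ with scale $k$, centre $z$ and order $j$. Apply Lemma \ref{lem:rigid} to $P$ with centre $z$ and
\[
 r^-=\delta_{k+1}\gamma^{-4},\qquad r=\delta_k/8,\qquad r^+=\delta_k\gamma^4.
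\]
By \eqref{eq:trap}, \eqref{eq:dom} and $|f(y)|\ge\sigma(y)/\gamma$, its hypotheses hold with $B=\gamma^2$. So $P$ has a $(k,2)$-gap of order $j$ at $z$, and $\Delta(y)=(1+o(1))\delta_k/8$. Thus the only band or remainder that is nonzero at $y$ is an interior band $g$ with scale $k$, centre $z$ and order $j$.

We have $|g(y)|>N^{-2}$ by \eqref{eq:sigma}. By Lemma \ref{lem:dict}(b), $|g-bu|=O(|f|/\gamma)$ for some monomial $bu$, where $b\in\bbbr$. Evaluating at $y$ shows that $b<0$. Since $u$ is active, Lemma \ref{lem:tests}(a) gives $Q_{n-1}(g)=bQ_{n-1}(u)+o(1)<1/2$.
\end{proof}

\begin{lemma}\label{lem:cheap}
The sum of $R_T(g)$ over the remainders and the non-interior bands is at most $O(\sqrt\ell\,H)$.
\end{lemma}
\begin{proof}
These pieces and their parts are never opposed. A remainder has $V_T=O(N\delta_K^2)=O(\gamma^{-2})$, so it contributes at most $o(1)$ by Lemma \ref{lem:tests}(b). A round band centred at $\alpha$ or $\beta$ contributes at most $O(H)$ by Lemma \ref{lem:tests}(c) with $s=0$. There are at most $2K$ such bands.

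The $O(1)$ other bands consist of $O(M)$ shells. By \eqref{eq:basic} it suffices to show that $R_T\le O(H)$ for each of them. For the shell of index $0$, use Lemma \ref{lem:tests}(c) with $s=0$. Any other shell has $V=O(\ell^{-6})$ over the blocks in which it is not heavy, by \eqref{eq:block}, and Lemma \ref{lem:tests}(b) applies to those blocks. Lemma \ref{lem:tests}(c) covers the rest of the time.
\end{proof}

\subsection*{Interior bands}

For an interior band $g$, let $s(g)$ be the last time $s\le T$ with $Q_s(g)\le1$. Then
\begin{equation}\label{eq:last}
 R_T(g)\le1+R_{s(g),T}(g).
\end{equation}
If $s(g)<T$, then $Q_t(g)\ge1/2$ for $s(g)\le t\le T$, because $|g|=o(1)$. By Lemma \ref{lem:opposed}, no part of $g$ is opposed after round $s(g)$. In this case Lemma \ref{lem:tests}(b) gives
\begin{equation}\label{eq:charge}
 1/2\le Q_t(g)\le\ell^6\qquad(s(g)\le t\le T).
\end{equation}

A \emph{chain} is the set of all interior bands with a given set of inner roots. There are $O(1)$ chains. Fix one, let $j$ be its order, and let $c$ be the centre of its band of largest scale $k$. Then \eqref{eq:mono} holds, up to constants, with the same $c$ and $a$ at all scales from the smallest to the largest in the chain.

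For each index $i$ in this range of scales, one shell of index $i$ has $c$ in its interval. We call these the shells of the chain. The shell of index $i$ vanishes unless
\begin{equation}\label{eq:support}
 r_{i+1}/3\le|p-c|\le2r_i.
\end{equation}

The \emph{depth} of a block is the largest index of a shell of the chain that is heavy in it, or $-\infty$ if there is none. Depth is nondecreasing. A block is a \emph{record of value $i$} if the next block starts before time $T$ and has a strictly larger depth $i$. Some forecast in such a record satisfies \eqref{eq:support}.

A \emph{record of the band} $g$ of scale $k$ is a record that lies in $(s(g),T]$ and whose value is in $[kM,(k+1)M)$. Call $g$ \emph{costly} if it has at least $4d+6$ records.

\begin{lemma}\label{lem:band}
Every interior band $g$ has $R_T(g)\le M\ln\gamma+O(H)$. If $g$ is not costly, then $R_T(g)\le O(H)$.
\end{lemma}
\begin{proof}
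Let $g$ have scale $k$. By \eqref{eq:last} we need only consider rounds after $s(g)$. The rest of the block containing round $s(g)$ contributes at most $o(1)$, by \eqref{eq:block} and Lemma \ref{lem:tests}(b).

At most two shells are nonzero at any point. So over the blocks of depth less than $kM$ we have $V(g)=O(M\ell^{-6})$, and these blocks also contribute at most $o(1)$. All later blocks have an anchor within $2\delta_k$ of $c$. Lemma \ref{lem:tests}(c) now gives the first claim, since $\delta_k/\delta_{k+1}=\gamma^M$.

Let $g$ be not costly. The blocks of depth at least $(k+1)M$ have an anchor within $2\delta_{k+1}$ of $c$, so together they contribute at most $O(H)$. The remaining blocks form $O(1)$ runs of constant depth.

In a run of depth $i$, split $g$ into its $(kM,i+1)$-part and the rest. There is an anchor within $2r_i$ of $c$, so the first part contributes at most $O(H)$. The rest consists of shells that are not heavy. It has $V=O(M\ell^{-6})$ and contributes at most $o(1)$.
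\end{proof}

\begin{lemma}\label{lem:follow}
Let $i^+\ge i^-+5$. Suppose that in some block the chain has $4d+1$ heavy shells of index at most $i^-$, and $4d+1$ heavy shells of index at least $i^+$. Then exactly $2j$ roots of $\sigma^2$ are within $r_{i^+-1}$ of $c$, and the others are at distance at least $r_{i^-+2}$. Between these two distances from $c$ we have $\sigma\le\ell^{O(1)}|f|$.
\end{lemma}
\begin{proof}
By \eqref{eq:sigma}, each heavy shell is nonzero at some past forecast $p$ with $\sigma(p)^2\le(d+1)\ell^6f(p)^2$. For a given root $\zeta$ of $\sigma^2$, the distance $|\zeta-c|$ is within a factor $2$ of at most two of the ranges \eqref{eq:support}. So each of the two groups of shells supplies a radius $x=|p-c|$ with $\MM_{\sigma^2}(x)=O(\ell^6a^2x^{2j})$. These radii satisfy $r^+\ge r_{i^-+1}/3$ and $r^-\le2r_{i^+}$.

At $r=r_{i^-+3}$, \eqref{eq:dom} gives $a^2r^{2j}=O(\ell^2\MM_{\sigma^2}(r))$. Apply Lemma \ref{lem:rigid} to $\sigma^2$ with $B=O(\ell^8)$.
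\end{proof}

We now come to the main step, which is where the traps are used.

\begin{lemma}\label{lem:parity}
Let $g_1,\dots,g_\kappa$ be the costly bands of a chain of order $j$, with scales $k_1<\dots<k_\kappa$.

\textup{(a)} If $j$ is odd, the interval of $g_l$ contains $p_T$ whenever $3\le l\le\kappa-3$.

\textup{(b)} If $j$ is even, then $\kappa\le5$.
\end{lemma}
\begin{proof}
Records occur in the order of their values. Fix $l$ with $3\le l\le\kappa-3$, and consider any block from the first record of $g_{l+3}$ on. It lies after time $s(g_l)$, and the records of $g_1$ and $g_{l+2}$ precede it. By Lemma \ref{lem:follow}, exactly $2j$ roots of $\sigma^2$ are within $\gamma\delta_{k_l+2}$ of $c$, and the others are at distance at least $\delta_{k_l-1}/\gamma$. So the block has a trap $u$ of scale $k_l$ and order $j$, with centre within $2\delta_{k_l+1}\gamma^{-5}$ of $c$.

By Lemma \ref{lem:dict}(b), $|g_l-bu|=O(|f|/\gamma)$ for a monomial $bu$. The last claim of Lemma \ref{lem:follow} gives $|b|\ge\ell^{-O(1)}$. By \eqref{eq:charge} and Lemma \ref{lem:tests}(a), $bQ_t(u)$ lies in $[1/3,2\ell^6]$ throughout the block, including at its start. Hence $u$ is made active and remains so. We have shown:
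\begin{itemize}
\item[$(*)$] in every round from the first record of $g_{l+3}$ until $T$, there is an active trap of scale $k_l$ and order $j$ centred within $\delta_{k_l+1}$ of $c$.
\end{itemize}

(a) Some forecast in the first record of $g_{l+3}$ is within $\delta_{k_l}/7$ of $c$. If $p_{n-1}$ is that close to $c$, the trap in $(*)$ holds Forecaster in round $n$. By Lemma \ref{lem:forecast}(b), $p_n$ is then within $\delta_{k_l}/7$ of $c$ as well. By induction, so is $p_T$.

(b) Suppose $\kappa\ge6$ and put $k:=k_6$. Call the even trap given by $(*)$ for $l=3$ the \emph{barrier}. Let $i_1<\dots<i_{4d+6}$ be the values of the first records of $g_6$, and put $r:=r_{i_{4d+6}}$. Then $\gamma\delta_{k+1}\le r\le\delta_k/\gamma^2$. By \eqref{eq:support}, records number $4d+4$ and $4d+6$ contain rounds $t<t'$ with
\begin{equation}\label{eq:far}
 |p_t-c|\ge\gamma r/3,\qquad |p_{t'}-c|\le2r.
\end{equation}
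From round $t$ on, the shells of indices $i_3,\dots,i_{4d+3}\ge kM+2$ are heavy. By Lemma \ref{lem:follow}, exactly $2j$ roots of $\sigma^2$ are then within $\delta_k/\gamma$ of $c$, and the others are at distance at least $\delta_{k_1+1}/\gamma$.

Suppose $t<n\le t'$ and $|p_n-c|\le3r$. Then $p_n$ is interior to the core of the barrier. Cores are nested or disjoint, so by Lemma \ref{lem:forecast}(c), $I_n$ is the core of an odd trap of some scale $k'>k_3$. Its centre is within $\delta_{k'}/8+3r$ of $c$. If $k'\le k$, its inner roots would be exactly the $2j$ roots near $c$. Its order would then be $j$, which is even. Hence $k'>k$. This trap holds Forecaster, so $p_{n-1}$ and $p_n$ lie in a common disc of radius $\delta_{k+1}$ centred at a root of $\sigma^2$.

Within one block there are only $2d$ such discs, and a connected union of them has diameter at most $4d\delta_{k+1}$. There are $O(\ell^{10})$ blocks. So if $p_n,\dots,p_{t'}$ are all within $3r$ of $c$, then
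\[
 |p_{n-1}-p_{t'}|=O(\ell^{10}\delta_{k+1})<r,
\]
and $p_{n-1}$ is within $3r$ of $c$ too. Backward induction from $t'$ gives $|p_t-c|\le3r$, contradicting \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:df}]
By \eqref{eq:basic}, $R_T(f)$ is at most the sum of $R_T(g)$ over all bands and remainders. By Lemmas \ref{lem:cheap} and \ref{lem:band}, everything except the costly bands contributes at most $O(\sqrt\ell\,H)$.

By Lemma \ref{lem:parity}, all but $O(1)$ costly bands have $p_T$ in their intervals. Bands of the same scale have disjoint intervals, so there are at most $K-1+O(1)$ costly bands. By Lemma \ref{lem:band} and \eqref{eq:K}, they contribute at most
\[
 (K-1+O(1))(M\ln\gamma+O(H))\le\ell/2+O(\sqrt\ell\,H).\qedhere
\]
\end{proof}

\section{Algorithm competitive with analytic second-guessers}\label{sec:loss}

Let $\lambda(\omega,p)$ be a proper loss function, finite for $p\in\Gamma$, such that
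\begin{equation}\label{eq:mix}
 pe^{\eta(\lambda(1,p)-\lambda(1,q))}+(1-p)e^{\eta(\lambda(0,p)-\lambda(0,q))}\le1
 \qquad(p,q\in\Gamma).
\end{equation}
By Lemmas 2--4 of \cite{V07}, \eqref{eq:mix} holds for quadratic loss with $\eta=2$, for log loss with $\eta=1$, and for every $\eta$-mixable game in standard form. Put $\Lambda(p):=\lambda(0,p)-\lambda(1,p)$. This function is nondecreasing because $\lambda$ is proper. Let $\Phi$ be a family of maps $\Gamma\to\Gamma$.

\medskip
\noindent\textsc{Prediction against a family $\Phi$ of second-guessers}

\smallskip
\noindent $L_0:=0$; $L_0^\phi:=0$, $\phi\in\Phi$.\\
FOR $n=1,\dots,N$:\\
\hspace*{6mm}Learner announces $p_n\in\Gamma$.\\
\hspace*{6mm}Reality announces $\omega_n\in\{0,1\}$.\\
\hspace*{6mm}$L_n:=L_{n-1}+\lambda(\omega_n,p_n)$.\\
\hspace*{6mm}$L_n^\phi:=L_{n-1}^\phi+\lambda(\omega_n,\phi(p_n))$, $\phi\in\Phi$.\\
END FOR.

\medskip
\noindent
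We call $\{\phi_\theta:\theta\in\Theta\}$ a \emph{compact analytic family} if $\Theta\subset\bbbr^D$ is compact and $(\theta,p)\mapsto\phi_\theta(p)$ is real-analytic in a neighbourhood of $\Theta\times\Gamma$.

The following lemma is known in the theory of Bernstein classes; the argument is that of \cite{FY}.

\begin{lemma}\label{lem:bautin}
For every compact analytic family $\{f_\theta\}$ there are $U$ and $A$ such that $\sup_U|f_\theta|\le A\max_\Gamma|f_\theta|$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
By compactness it suffices to consider $\theta$ near a point $\theta_0$. The Chebyshev coefficients $a_k(\theta)$ of $f_\theta$ on $\Gamma$ are holomorphic in a fixed complex neighbourhood of $\theta_0$. They are $O(\rho^{-k})$ there for some $\rho>1$. The ring of germs at $\theta_0$ is Noetherian, so the ideal generated by all the $a_k$ is generated by some $a_0,\dots,a_n$.

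We use Cartan's theorem on division with bounds (\cite{GR}, \S II.D). It says that a bounded holomorphic function $a$ on the fixed neighbourhood whose germ lies in this ideal can be written as $\sum_{i\le n}b_ia_i$ on a smaller neighbourhood, with $|b_i|\le C\sup|a|$. The smaller neighbourhood and $C$ do not depend on $a$. Hence
\[
 |a_k(\theta)|=O\bigl(\rho^{-k}\max_{i\le n}|a_i(\theta)|\bigr)=O\bigl(\rho^{-k}\max_\Gamma|f_\theta|\bigr).
\]
It remains to sum the series on a thin enough ellipse.
\end{proof}

\begin{theorem}\label{thm:general}
Assume \eqref{eq:mix}. Suppose that the functions
\[
 f_\phi(p):=\eta\bigl(\Lambda(\phi(p))-\Lambda(p)\bigr),\qquad\phi\in\Phi,
\]
belong to one class $\FF(U,A)$. This is the case whenever $\Lambda$ is analytic on $\Gamma$ and $\Phi$ is a compact analytic family. Then there is a constant $C$ such that, for each $N\ge3$, Learner has a deterministic strategy guaranteeing
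\[
 L_T\le L_T^\phi+\frac{\ln N}{2\eta}+C\sqrt{\ln N}\,(\ln\ln N)^4
\]
for all $\phi\in\Phi$ and all $T\le N$.
\end{theorem}
\begin{proof}
The claim about compact analytic families follows from Lemma \ref{lem:bautin}. The endpoint conditions hold because $\Lambda$ is nondecreasing and $\phi(\Gamma)\subseteq\Gamma$.

For each $p$ and $\phi$ there is $b$ such that, for both outcomes $\omega$,
\[
 \eta\bigl(\lambda(\omega,p)-\lambda(\omega,\phi(p))\bigr)=f_\phi(p)(\omega-p)-b.
\]
Inequality \eqref{eq:mix} says that $b\ge\psi_p(f_\phi(p))$. So $\eta(L_T-L_T^\phi)\le R_T(f_\phi)$, and Theorem \ref{thm:df} applies.
\end{proof}

\subsection*{Quadratic loss function}

Take $\Gamma=[0,1]$, so that $f_\phi(p)=4(\phi(p)-p)$. The regret is at most $(\frac14+o(1))\ln N$. This covers all polynomial self-maps of $[0,1]$ of degree at most a given number. It also covers sigmoid networks of any fixed architecture with bounded weights.

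The constant $\frac14$ is optimal as soon as $\Phi$ contains the constant maps, by the usual Bayesian argument (cf.\ \cite{V01}). Draw $q$ from the beta distribution with both parameters $\ell$, and let the outcomes be independent with mean $q$. The expected regret to the constant $q$ is $\sum_n\mathbb{E}(p_n-q)^2$. This is at least the sum of the expected posterior variances,
\[
 \sum_{n=0}^{N-1}\frac{1}{4(2\ell+1)}\cdot\frac{2\ell}{2\ell+n}=\frac{\ln N}{4}-O(\ln\ln N).
\]

\subsection*{Log loss function}

Take $\Gamma=[\epsilon,1-\epsilon]$ with fixed $\epsilon\in(0,\frac12)$. The regret is at most $(\frac12+o(1))\ln N$. This covers the self-maps of $\Gamma$ that apply a polynomial of fixed degree with bounded coefficients to the log odds. Among them are the maps that shrink the log odds, making forecasts less categorical as suggested in \cite{V07}.

The constant is again optimal if $\Phi$ contains the constant maps. Indeed, the Shtarkov sum \cite{Sh} of the Bernoulli model with parameter in $\Gamma$ is of order $\sqrt N$.

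\medskip
Theorem \ref{thm:general} is an asymptotic statement about what Learner can achieve. The strategy uses the horizon and is not computationally efficient, and the constant $C$ is very large. We do not know the true order of the second term.

\appendix
\section*{Appendix: piecewise linear second-guessers}

Consider quadratic loss on $[0,1]$. Let $\Phi_m$ consist of the continuous piecewise linear self-maps $\phi$ of $[0,1]$ that have at most $3m$ break points and for which $\phi(p)-p$ is $1$-Lipschitz. Discretization and \cite{V07} give regret $O(m\ln N)$. Here the factor $m$ cannot be removed. The proof adapts the sidestepping idea of Qiao and Valiant \cite{QV}.

\begin{theorem}
Let $m\ge2$ and let $N$ be large enough in terms of $m$. If a deterministic strategy guarantees \eqref{eq:goal} for $\Phi_m$, then $a_N(\Phi_m)\ge(m/600)\ln N$.
\end{theorem}
\begin{proof}
Implied constants may now depend on $m$. We may assume $a_N(\Phi_m)\le\ell^2$. The second-guesser $p\mapsto p+f(p)$ \emph{gains} $2f(p)(\omega-p)-f(p)^2$ in a round.

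Reality plays $m$ phases, with nested intervals $J_1=[\frac14,\frac34]\supset J_2\supset\cdots$. In phase $i$ she cuts $J_i$ into nine equal parts and draws $q_i$ uniformly from the middle one. She answers $1$ to forecasts left of $J_i$ and $0$ to forecasts right of $J_i$. In the \emph{inside} rounds, where $p\in J_i$, she answers with an independent bit of mean $q_i$. The phase ends after $n_0:=\lfloor N/(30m)\rfloor$ inside rounds. She then takes the second or the eighth part as $J_{i+1}$, by a rule given below.

\emph{All phases end by time $N$.} Suppose phase $i$ is still running at time $N$. Let $f$ equal $\epsilon:=|J_m|$ to the left of $J_i$, equal $0$ to the right, and be linear on $J_i$. It gains at least $\epsilon/4$ in each round played to the left of the then current interval. It gains $0$ in rounds played to the right, and loses at most $3\epsilon$ in inside rounds. So at most $12mn_0+O(\ell^2)$ rounds were played to the left, and likewise to the right. This makes fewer than $N$ rounds in all, a contradiction.

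\emph{Inside forecasts are accurate.} Let $X_i$ be the sum of $(p-q_i)^2$ over the inside rounds of phase $i$. Let $J_i'$ be concentric with $J_i$ and three times as long. A forecast in $J_i'$ during a phase $i'<i$ is an inside forecast at distance at least $|J_{i'}|/9$ from $q_{i'}$. So there are $O(\sum_{i'<i}X_{i'})$ such forecasts.

Let $f$ equal $q_i-p$ on $J_i$, vanish outside $J_i'$, and be linear in between. In phase $i$ it gains at least $\mathbb{E}X_i$ in expectation. Hence $\mathbb{E}X_i\le\ell^2+O(\sum_{i'<i}\mathbb{E}X_{i'})$, and by induction $\mathbb{E}X_i=O(\ell^2)$.

\emph{A narrow tent gains in each phase.} Put $w:=\ell^{-3}$. Let $b_i^-$ be the symmetric tent of height $w$ on $[q_i-2w,q_i]$, and let $b_i^+$ be the negative of the one on $[q_i,q_i+2w]$. In an inside round of phase $i$, their joint expected gain is at least $(p-q_i)^2\mathbf{1}\{|p-q_i|\le w\}$.

Given the earlier phases, the $n$th inside forecast $p$ of the phase is a function of its $n-1$ preceding inside outcomes. For two means in $[\frac14,\frac34]$ that differ by $2/(7\sqrt n)$, Pinsker's inequality shows that the laws of these outcomes are within total variation distance $\frac12$. Averaging over $q_i$, we get $\mathbb{P}\{|p-q_i|\ge1/(7\sqrt n)\}\ge\frac15$ for $n\ge\ell^9$.

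The expected number of inside forecasts with $|p-q_i|>w$ is at most $\mathbb{E}X_i/w^2=O(\ell^8)$. So the joint expected gain in the phase is at least
\[
 \sum_{\ell^9\le n\le n_0}\frac1{245n}-o(1)\ge\frac{\ell}{250}.
\]
Let $b_i$ be whichever tent gained more in phase $i$. Its expected gain there is at least $\ell/500$. Reality takes $J_{i+1}$ to the right of $q_i$ if $b_i=b_i^-$, and to the left otherwise.

\emph{The gains are kept.} In later phases, each forecast in the support of $b_i$ is answered in the direction of $b_i$, so $b_i$ loses nothing. In earlier phases it loses $O(w\sum_{i'<i}X_{i'})$, which has expectation $o(1)$. The tents have disjoint supports, and $p+\sum_ib_i(p)$ belongs to $\Phi_m$. The expected regret to this map at the end of phase $m$ is at least $m\ell/500-o(1)$.
\end{proof}

\end{document}
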